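# Strict Variational Sufficiency Characterizes Stable Convergence of the Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented Lagrangian method for generalized nonlinear programs with $\mathcal C^1$ data and a closed proper convex model function. The penalty $r$ and the multiplier stepsize $t\in(0,2r)$ are fixed, and subproblems are minimized over a compact neighborhood. Convergence to a KKT pair is called stable if it persists on every slightly perturbed problem having a nearby KKT pair, with residuals that vanish uniformly over nearby starts. We prove that convergence is stable if and only if the strict form of Rockafellar's variational sufficient condition holds at level $r-t/2$. No constraint qualification, multiplier uniqueness or second derivative is assumed.

For a single problem, a saddle point of the augmented Lagrangian at level $\bar r$ already guarantees convergent multipliers and optimal primal cluster points when $t<r-\bar r$. This bound is sharp. Every stepsize $t>r-\bar r$ fails on a polynomial problem with two variables and two constraints, from starts arbitrarily near the optimal multiplier. For $\bar r>0$ that includes the classical choice $t=r$, however large $r/\bar r$ may be.

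**Keywords:** *augmented Lagrangian method, generalized nonlinear programming, variational sufficiency, canonical perturbations, saddle points, multiplier stepsizes, cycling*

## 1 Introduction

The method of Hestenes [11] and Powell [13] alternates between minimizing an augmented Lagrangian and moving the multiplier vector along the constraint residual. Rockafellar [17] extended its local theory to the problem

$$
(P)\qquad \text{minimize }\ \varphi(x,0),\quad\text{where }\ \varphi(x,u)=f_0(x)+g(F(x)+u).
$$

Here $f_0:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^1$, and $g$ is closed, proper and convex. The format includes nonlinear, second-order cone and semidefinite programming. We write

$$
L(x,y)=f_0(x)+y\cdot F(x),\qquad \varphi_r(x,u)=\varphi(x,u)+\tfrac r2|u|^2,\qquad l_r(x,y)=\min_u\{\varphi_r(x,u)-y\cdot u\}.
$$

The analysis in [17] rests on a hidden convexity property, variational sufficiency at a level $\bar r$, which turns the method into a proximal point algorithm for a local dual problem. That derivation singles out the stepsize $r-\bar r$, and relaxation extends it to stepsizes below $2(r-\bar r)$.

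Two questions remain. Does the method need the hidden convexity, or does only the proof need it? And do the numbers $r-\bar r$ and $2(r-\bar r)$ mark real changes in its behavior? We show that hidden convexity is forced once convergence is required to be stable under perturbation, and that both numbers are exact thresholds.

**Algorithm.** The canonical perturbations of $(P)=(P_{0,0})$ are the problems

$$
(P_{v,w})\qquad \text{minimize }\ \varphi(x,w)-v\cdot x.
$$

A *KKT pair* of $(P_{v,w})$ is a pair $(x,y)$ with $(v,y)\in\partial\varphi(x,w)$, which means

$$
\nabla_xL(x,y)=v,\qquad y\in\partial g(F(x)+w). \tag{1.1}
$$

Fix a KKT pair $(\bar x,\bar y)$ of $(P)$, and let $\mathcal X$ denote a compact convex neighborhood of $\bar x$. A *run* for $(P_{v,w})$ with penalty $r>0$ and stepsize $t>0$ is any sequence satisfying

$$
\begin{aligned}
(x^{k+1},u^{k+1})&\in\operatorname*{argmin}_{x\in\mathcal X,\ u}\Big\{\varphi(x,w+u)-v\cdot x-y^k\cdot u+\tfrac r2|u|^2\Big\},\\
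y^{k+1}&=y^k-t\,u^{k+1}.
\end{aligned}\tag{1.2}
$$

For $(P)$ this is the exact form of the algorithm in [17]: the point $x^{k+1}$ minimizes $l_r(\cdot,y^k)$ on $\mathcal X$, and the *residual* $u^{k+1}$ equals $-\nabla_yl_r(x^{k+1},y^k)$. The classical method has $t=r$. A run *converges* if $(x^k,y^k)$ does. It is a *two-cycle* if $(x^{k+1},y^k)$ has period two and is not constant.

**Definition** (stable convergence)**.** *The method converges stably at $(\bar x,\bar y)$ if there are $\mathcal X$ and $\delta>0$ with the following properties.*

(i) *Some run for $(P)$ converges to $(\bar x,\bar y)$.*

(ii) *Whenever $|(v,w)|\le\delta$ and $(P_{v,w})$ has a KKT pair within distance $\delta$ of $(\bar x,\bar y)$, all runs for that problem with $|y^0-\bar y|\le\delta$ converge, and $u^k\to0$ uniformly over these runs.*

No rate is prescribed, and no uniformity in $(v,w)$ is required. The KKT pair in (ii) need not be optimal or be a limit. It only screens out perturbations, such as infeasible ones, for which there is nothing nearby to find.

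**Variational sufficiency.** The variational sufficient condition at level $\rho$ [16] asks that $\varphi_\rho$ be variationally convex at $(\bar x,0)$ for $(0,\bar y)$. The function $\varphi_\rho$ is subdifferentially continuous and has only regular subgradients. By [15, Theorem 1], the condition therefore amounts to having neighborhoods $\mathcal W$ of $(\bar x,0)$ and $\mathcal Z$ of $(0,\bar y)$ such that

$$
\begin{gathered}
\varphi_\rho(x',u')\ \ge\ \varphi_\rho(x,u)+v\cdot(x'-x)+\eta\cdot(u'-u)\\
\text{whenever }\ (x,u),(x',u')\in\mathcal W\ \text{ and }\ (v,\eta)\in\mathcal Z\cap\partial\varphi_\rho(x,u).
\end{gathered}\tag{1.3}
$$

We call the condition *strict* if the inequality is strict for $(x',u')\ne(x,u)$. Strict variational sufficiency lies between the plain and strong conditions of [17]. It passes to every higher level, by adding the gradient inequality for a multiple of $|u|^2$.

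Our main result, Theorem 3.1, says that for $0<t<2r$,

$$
\text{stable convergence at }(\bar x,\bar y)\iff\text{strict variational sufficiency at level } r-t/2. \tag{1.4}
$$

The theorem also characterizes these properties by the absence of two-cycles, in analogy with Coppel's theorem on interval maps [4]. For that part we need the following result.

**Theorem 1.1** [1, Theorem 1] (convexity from an injective gradient)**.** *A $\mathcal C^1$ function on an open convex subset of $\mathbb R^m$ is strictly convex if its gradient is locally one-to-one and its graph is locally supported from below by a hyperplane at some point.*

**Stepsize implications.** By (1.4), the factor 2 in the relaxed stepsize range cannot be improved on any problem where stable convergence is wanted. The shorter stepsize $r-\bar r$ has a different meaning. If $l_{\bar r}$ merely has a saddle point and subproblems are minimized globally on $\mathcal X$, every $t<r-\bar r$ works (Theorem 4.1). Every $t>r-\bar r$ can fail, even locally and with polynomial data (Theorem 4.2).

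**Earlier work.** For smooth equality constraints under linear independence and second-order sufficiency, the classical threshold $r>2\bar r$ appears in Bertsekas [3]. Fernández and Solodov [6] proved local convergence in nonlinear programming from ordinary second-order sufficiency alone. Hang and Sarabi [10] extended their approach to composite problems under a calmness condition. Wang, Ding, Zhang and Zhao [19] characterized strong variational sufficiency for semidefinite programs.

These works provide sufficient conditions for convergence. The implication "$\Leftarrow$" in (1.4) is likewise, in essence, that of [17], apart from the endpoint stepsize and the uniformity. We know of no earlier converse. Benko and Rockafellar [2] and Gfrerer and Outrata [8] connect strong variational sufficiency with stability of solution and KKT mappings. Our hypothesis concerns the iterates instead, and it determines the level.

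Saddle points of nonconvex augmented Lagrangians were studied in [14]. Dolgopolik [5] shows in great generality that a dual solution is necessary for bounded multipliers and penalties. The one-step estimate behind Theorem 4.1 is a variant of one that Goujaud, Taylor and Dieuleveut [9] use to bound averaged function values in a subgradient method.

**Outline.** Section 2 expresses strict variational sufficiency and its level through tilted minimizers. Section 3 proves (1.4). Section 4 determines the stepsizes supported by a saddle point alone. Section 5 gives examples and states the limits of the results.

## 2 Tilted minimizers and the level of hidden convexity

For $\rho>0$ define

$$
M_\rho(v,\eta)=\operatorname*{argmin}_{x\in\mathcal X,\ u}\{\varphi_\rho(x,u)-v\cdot x-\eta\cdot u\},
$$

and let $-\Phi_\rho(v,\eta)$ be the minimum value. The set $\mathcal X$ is compact and $g$ has an affine minorant. Hence the mapping $(\rho,v,\eta)\mapsto M_\rho(v,\eta)$ has nonempty values, is locally bounded, and has closed graph.

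The function $\Phi_\rho$ is finite and convex, and $M_\rho\subset\partial\Phi_\rho$. On an open set where $M_\rho$ is single-valued, it is continuous, so $\Phi_\rho$ is $\mathcal C^1$ there with gradient $M_\rho$.

In the variable $\eta^k=y^k+rw$, the iteration (1.2) reads

$$
(x^{k+1},\,w+u^{k+1})\in M_r(v,\eta^k),\qquad \eta^{k+1}=\eta^k-t\,u^{k+1}. \tag{2.1}
$$

Two observations will be used repeatedly. First, if $c>0$ and $(x,u)\in M_\rho(v,\zeta)$, then

$$
M_{\rho+c}(v,\zeta+cu)=\{(x',u')\in M_\rho(v,\zeta)\mid u'=u\}. \tag{2.2}
$$

Indeed, the two objectives differ by $\frac c2|u'-u|^2$ and a constant.

Second, suppose that two distinct pairs satisfy

$$
(x_i,u_i)\in M_r(v,\zeta+cu_i),\qquad i=1,2. \tag{2.3}
$$

Put $w=\frac12(u_1+u_2)$ and $\eta_i=\zeta+cu_i$. Then $\eta_1-2c(u_1-w)=\eta_2$, and likewise with the indices exchanged. Thus *(2.3) produces a two-cycle for $(P_{v,w})$ with penalty $r$ and stepsize $2c$.*

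The next result is a counterpart, without Lipschitz continuity, of the link between tilt stability and convexity in [12].

**Theorem 2.1** (strict variational sufficiency from unique minimizers)**.** *Strict variational sufficiency holds at level $\rho>0$ if and only if, for some $\mathcal X$, the mapping $M_\rho$ is single-valued near $(0,\bar y)$ and $M_\rho(0,\bar y)=(\bar x,0)$. For any such $\mathcal X$ and all $(x,u,v,\eta)$ near $(\bar x,0,0,\bar y)$,*

$$
(v,\eta)\in\partial\varphi_\rho(x,u)\iff (x,u)=M_\rho(v,\eta). \tag{2.4}
$$

**Proof.** Assume the strict form of (1.3). The minimizer of $\varphi_\rho(x,u)-\bar y\cdot u$ in $u$ is

$$
u(x)=\operatorname{prox}_{g/\rho}\big(F(x)+\bar y/\rho\big)-F(x).
$$

It is continuous in $x$ and vanishes at $\bar x$. Take $\mathcal X$ so small that $(x,u(x))\in\mathcal W$ for all $x\in\mathcal X$. Then (1.3) gives $M_\rho(0,\bar y)=\{(\bar x,0)\}$.

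For $(v,\eta)$ near $(0,\bar y)$, all elements of $M_\rho(v,\eta)$ are therefore near $(\bar x,0)$. They have $x\in\operatorname{int}\mathcal X$, so $(v,\eta)$ is a subgradient of $\varphi_\rho$ at each of them. Strictness in (1.3) allows only one.

Conversely, assume the stated property of $M_\rho$. By (1.1), the graph $\Gamma$ of $\partial\varphi_\rho$ consists of the points

$$
\big(x,\ z-F(x),\ \nabla_xL(x,y),\ y+\rho(z-F(x))\big)\quad\text{with } x\in\mathbb R^n,\ y\in\partial g(z).
$$

The graph of $\partial g$ is homeomorphic to $\mathbb R^m$ through $(z,y)\mapsto z+y$ [18, Chapter 12]. Hence $\Gamma$ is homeomorphic to $\mathbb R^{n+m}$.

On a small open neighborhood of $(0,\bar y)$, the mapping $(v,\eta)\mapsto(M_\rho(v,\eta),v,\eta)$ is continuous and one-to-one, with values in $\Gamma$. By Brouwer's invariance of domain theorem, its image is open in $\Gamma$. This proves (2.4), and uniqueness of the minimizers gives the strict form of (1.3). □

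Suppose now that, for open balls $\mathcal V$ about $0$ and $\mathcal B$ about $\bar y$,

$$
M_r=(X,U)\ \text{ is single-valued on }\mathcal V\times\mathcal B,\qquad M_r(0,\bar y)=(\bar x,0). \tag{2.5}
$$

For $c>0$ consider the $\mathcal C^1$ functions on $\mathcal B$ given by

$$
\psi_{v,c}(\eta)=\tfrac1{2c}|\eta|^2-\Phi_r(v,\eta),\qquad c\,\nabla\psi_{v,c}(\eta)=\eta-cU(v,\eta).
$$

Two distinct points with the same value of $\nabla\psi_{v,c}$ give an instance of (2.3).

**Theorem 2.2** (lowering the level)**.** *Assume (2.5) and $0<c<r$. If $\psi_{v,c}$ is strictly convex on $\mathcal B$ for every $v\in\mathcal V$, then strict variational sufficiency holds at level $\rho=r-c$.*

**Proof.** Let $(v,\zeta)\in\partial\varphi_\rho(x,u)$, with $(x,u,v,\zeta)$ near $(\bar x,0,0,\bar y)$, and put $\eta=\zeta+cu$. Then $(v,\eta)\in\partial\varphi_r(x,u)$, so $(x,u)=M_r(v,\eta)$ by (2.4).

For $(x',u')$ near $(\bar x,0)$, the point $\eta'=\zeta+cu'$ belongs to $\mathcal B$. The definition of $\Phi_r$ and the convexity of $\psi_{v,c}$ give

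$$
\begin{aligned}
\varphi_r(x',u')-v\cdot x'
&\ge\eta'\cdot u'-\Phi_r(v,\eta')\\
&\ge\eta'\cdot u'-\Phi_r(v,\eta)-u\cdot(\eta'-\eta)-\tfrac1{2c}|\eta'-\eta|^2\\
&=\varphi_r(x,u)-v\cdot x+\eta\cdot(u'-u)+\tfrac c2|u'-u|^2.
\end{aligned}
$$

The second inequality is strict if $u'\ne u$. The first is strict if $u'=u$ and $x'\ne x$. Subtracting $\frac c2|u'|^2$ yields the strict form of (1.3) for the subgradient $(v,\zeta)$. □

The last ingredient converts nonconvexity of $\psi_{v,c}$ into instability. Since $U(v,\cdot)$ need not be Lipschitz continuous, its derivative may miss the offending curvature. We linearize a proximal mapping instead.

**Theorem 2.3** (delayed escape)**.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be convex, and $\mathcal C^1$ on an open ball $\mathcal B$. Suppose that $\frac1{2c}|\cdot|^2-\Phi$ is not convex on $\mathcal B$, where $c>0$. Then there are $w\in\nabla\Phi(\mathcal B)$ and $\gamma>0$ such that, for arbitrarily large $k$, the iteration*

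$$
\eta^{i+1}=\eta^i-2c\,(\nabla\Phi(\eta^i)-w)
$$

*has an orbit $\eta^0,\dots,\eta^k$ in $\mathcal B$ with $|\nabla\Phi(\eta^k)-w|\ge\gamma$.*

**Proof.** The mapping $Q=(I+c\,\partial\Phi)^{-1}$ is nonexpansive and is the gradient of a convex function. Almost everywhere it has a symmetric Jacobian with eigenvalues in $[0,1]$. It maps the open set $\mathcal O=Q^{-1}(\mathcal B)$ homeomorphically onto $\mathcal B$, with inverse $\eta\mapsto\xi=\eta+c\nabla\Phi(\eta)$.

Suppose the eigenvalues were at least $\frac12$ almost everywhere in $\mathcal O$. On every ball in $\mathcal O$ we would have $(\eta-\eta')\cdot(\xi-\xi')\ge\frac12|\xi-\xi'|^2$, which is equivalent to

$$
c\,|\nabla\Phi(\eta)-\nabla\Phi(\eta')|\le|\eta-\eta'|.
$$

This local bound would extend to the convex set $\mathcal B$, contrary to the hypothesis.

Hence at some $\xi^*\in\mathcal O$ the symmetric Jacobian $H$ has an eigenvalue below $\frac12$. Take $w=\nabla\Phi(Q(\xi^*))$. After a translation and the subtraction of a linear function, we may suppose that $\xi^*$, $Q(\xi^*)$ and $w$ are all zero. Near $0$ the iteration defines a continuous map $\xi\mapsto\xi^+$ that fixes $0$ and satisfies $Q(\xi^+)=3Q(\xi)-2\xi$. Thus

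$$
H\xi^+=(3H-2I)\xi+o(|\xi|+|\xi^+|).
$$

Write $\xi=a+b$, where $a$ is the component belonging to the eigenvalues $j<\frac12$. For these, $j/(2-3j)\le\lambda$ for some $\lambda<1$. For the other eigenvalues, $|3-2/j|\le1$.

Choose $\epsilon>0$ with $\lambda+16\epsilon<1$. On a small ball $\mathcal O'\subset\mathcal O$ about $0$ we have $|Q(\xi)-H\xi|\le\epsilon|\xi|$ and, when $\xi,\xi^+\in\mathcal O'$,

$$
|a|\le\lambda|a^+|+e,\qquad |b^+|\le|b|+e,\qquad\text{where } e=\epsilon(|\xi|+|\xi^+|).
$$

If $|b|\le|a|$, these inequalities give $e\le4\epsilon(|a^+|+e)$, so $e\le8\epsilon|a^+|$. Consequently

$$
\max\{|a|,|b^+|\}\le(\lambda+16\epsilon)|a^+|.
$$

The cone $|b|\le|a|$ is therefore preserved, and $|a|$ grows geometrically in it.

Choose $\sigma>0$ so that $|\xi|\le\sigma$ implies $\xi,\xi^+\in\mathcal O'$. An orbit starting at a small nonzero point of the cone has a first point with $|\xi|>\sigma$. There,

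$$
c\,|\nabla\Phi(\eta)|=|\xi-Q(\xi)|\ge\tfrac12|a|-\epsilon|\xi|\ge\sigma/8.
$$

By continuity, the time needed to reach that point tends to infinity as the start tends to $0$. □

## 3 Necessity and sufficiency for stable convergence

**Theorem 3.1** (characterization of stable convergence)**.** *Let $(\bar x,\bar y)$ be a KKT pair of $(P)$, and let $0<t<2r$. The following are equivalent.*

(a) *Strict variational sufficiency holds at $(\bar x,\bar y)$ at level $r-t/2$.*

(b) *The method with penalty $r$ and stepsize $t$ converges stably at $(\bar x,\bar y)$.*

(c) *For some $\mathcal X$ and $\delta>0$, the point $\bar x$ is the only minimizer of $l_r(\cdot,\bar y)$ on $\mathcal X$, and there is no two-cycle with penalty $r$, stepsize in $(0,t]$, $|(v,w)|\le\delta$ and $|y^0-\bar y|\le\delta$.*

*Under these conditions, one choice of $\mathcal X$ and $\delta$ gives stable convergence for every stepsize in $(0,t]$.*

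**Proof.** Put $c=t/2$.

*(a) implies (b) and (c).* Strict variational sufficiency also holds at level $r$. By Theorem 2.1, there are $\mathcal X$ and closed balls $\mathcal V$ about $0$ and $\mathcal B$ about $\bar y$ on whose product $M_r=(X,U)$ is single-valued and continuous. Moreover $M_r(0,\bar y)=(\bar x,0)$.

Shrink the balls so that $X\in\operatorname{int}\mathcal X$, $(X,U)\in\mathcal W$ and $(v,\eta-cU)\in\mathcal Z$, where $\mathcal W$ and $\mathcal Z$ belong to level $r-c$. Let primes indicate values at $(v,\eta')$. Adding two instances of (1.3) gives

$$
\Delta(v,\eta,\eta'):=(\eta-\eta')\cdot(U-U')-c\,|U-U'|^2\ \ge\ 0, \tag{3.1}
$$

with equality only if $(X,U)=(X',U')$. For a stepsize $s\in(0,t]$, the iteration map $T\eta=\eta-s(U(v,\eta)-w)$ therefore satisfies

$$
|T\eta-T\eta'|^2\le|\eta-\eta'|^2-2s\,\Delta(v,\eta,\eta')\qquad\text{on }\mathcal B. \tag{3.2}
$$

For small $\delta$, both points $\eta,\eta'$ of a cycle as in (c) would lie in $\mathcal B$. Then (3.2) forces $(X,U)=(X',U')$. Hence $\eta'-\eta=T\eta-T\eta'=\eta-\eta'$, and the run is constant. This proves (c).

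Now let $(x^*,y^*)$ be a KKT pair of $(P_{v,w})$ as in the definition of stable convergence, and put $\eta^*=y^*+rw$. For small $\delta$, (2.4) gives $M_r(v,\eta^*)=(x^*,w)$, so $T\eta^*=\eta^*$. We may also assume that $\eta^0$ and $\eta^*$ lie within $R/3$ of $\bar y$, where $R$ is the radius of $\mathcal B$. These choices do not depend on $s$.

By (3.2), the run stays in $\mathcal B$, its residual norms are nonincreasing, and

$$
\sum_k\Delta(v,\eta^k,\eta^*)\le R^2/2s.
$$

Given $\epsilon>0$, compactness and the equality case of (3.1) provide $\gamma>0$ such that $\Delta\le\gamma$ implies $|U-U'|\le\epsilon$. Hence $|u^{k+1}|\le\epsilon$ for all $k\ge R^2/(2s\gamma)$, uniformly over the runs.

Any cluster point of $\{\eta^k\}$ is then fixed by $T$, and by (3.2) the whole sequence converges to it. So $x^{k+1}=X(v,\eta^k)$ converges too. Finally, the constant run at $(\bar x,\bar y)$ supplies property (i). This proves (b) and the last assertion of the theorem.

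*(b) implies (a).* By property (i) and closedness of the graph of $M_r$, we have $(\bar x,0)\in M_r(0,\bar y)$.

We claim that $M_r(v,\eta)$ is a singleton whenever it contains a pair $(x,w)$ with

$$
x\in\operatorname{int}\mathcal X,\qquad |(v,w)|\le\delta,\qquad |(x,\eta-rw)-(\bar x,\bar y)|\le\delta. \tag{3.3}
$$

In that case $(x,\eta-rw)$ is a KKT pair of $(P_{v,w})$, so (ii) applies, and a run can rest at this pair. Suppose $(x',w')$ is a second element of $M_r(v,\eta)$.

- If $w'=w$, a run can alternate between $x$ and $x'$, and it does not converge.
- If $w'\ne w$, a run can rest for any number of steps and then produce the residual $w'-w$, contrary to uniformity.

This proves the claim.

The claim first gives $M_r(0,\bar y)=\{(\bar x,0)\}$. Then (3.3) holds for all nearby $(v,\eta)$, so (2.5) holds for small balls. Shrink them so that (ii) covers every problem with $v\in\mathcal V$ and $w\in U(v,\mathcal B)$, and every start with $\eta^0\in\mathcal B$.

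If some $\psi_{v,c}$ were not convex on $\mathcal B$, Theorem 2.3 applied to $\Phi_r(v,\cdot)$ would contradict the uniformity in (ii).

If it were convex but not strictly convex, its gradient would be constant on a segment $[\eta_1,\eta_2]\subset\mathcal B$. Then $U(v,\cdot)$ would be affine there. By (2.3), the endpoints would form a two-cycle for $w=U(v,\frac12(\eta_1+\eta_2))$, again contradicting (ii).

Thus every $\psi_{v,c}$ is strictly convex, and Theorem 2.2 gives (a).

*(c) implies (a).* The first condition in (c) says that $M_r(0,\bar y)=\{(\bar x,0)\}$. For $(v,\zeta)$ in a small open neighborhood $\mathcal N$ of $(0,\bar y)$ and all small $d>0$, the elements of $M_{r-d}(v,\zeta)$ are therefore close to $(\bar x,0)$. In particular we can arrange that they have $|u|\le1$.

Two such elements would give, by (2.2) and (2.3), a cycle with stepsize $2d$ that (c) excludes. So $M_{r-d}$ is single-valued on $\mathcal N$.

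Given $(v,\eta)\in\mathcal N$, let $\zeta$ be the proximal point of $\eta$ for $d\,\Phi_{r-d}(v,\cdot)$. Then $|\zeta-\eta|\le d$, so $(v,\zeta)\in\mathcal N$ for small $d$. Moreover $\eta=\zeta+du$, where $(x,u)=M_{r-d}(v,\zeta)$. By (2.2), $M_r(v,\eta)$ is a singleton.

We thus have (2.5). For small enough balls, (c) and (2.3) show that $\nabla\psi_{v,d}$ is one-to-one on $\mathcal B$ for all $v\in\mathcal V$ and $d\in(0,c]$.

Fix $v$, and let $D$ be the set of $d\in(0,c]$ for which $\psi_{v,d}$ is strictly convex on $\mathcal B$. By Theorem 1.1, $d\in D$ as soon as some linear perturbation of $\psi_{v,d}$ has a local minimizer in $\mathcal B$. This has three consequences.

- $D$ is nonempty, because $\frac1{2d}|\eta-\bar y|^2-\Phi_r(v,\eta)$ has a local minimizer in $\mathcal B$ for small $d$.
- $D$ is relatively open, because a strict local minimizer leaves a nearby local minimizer under uniformly small continuous perturbations.
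- $D$ is relatively closed, because a limit of convex functions is convex and has supporting hyperplanes.

Hence $D=(0,c]$, and Theorem 2.2 gives (a). □

For the classical method the level in (a) is $r/2$. When the multiplier is unique, the equivalence can be stated in terms of plain convergence.

**Corollary 3.1.1** (unique multipliers)**.** *Suppose $\bar y$ is the only multiplier for $\bar x$, and let $0<t<2r$. Strict variational sufficiency holds at level $r-t/2$ if and only if there are $\mathcal X$ and $\delta>0$ such that*

(a) *$\bar x$ is the only minimizer of $l_r(\cdot,\bar y)$ on $\mathcal X$, and*

(b) *every run with penalty $r$, stepsize in $(0,t]$, $|(v,w)|\le\delta$ and $|y^0-\bar y|\le\delta$ converges.*

**Proof.** These properties imply condition (c) of the theorem. For the converse, it suffices to show that every small perturbation has a KKT pair near $(\bar x,\bar y)$.

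The convex function $\Phi_r(0,\cdot)$ is minimized at $\bar y$. Any nearby minimizer $\eta$ has $U(0,\eta)=0$, hence $X(0,\eta)=\bar x$ by (3.1). It is then a multiplier for $\bar x$, so $\bar y$ is the only minimizer.

Consequently $\Phi_r(v,\eta)-w\cdot\eta$ has, for small $(v,w)$, a minimizer $\eta$ that tends to $\bar y$ as $(v,w)\to0$. There $U(v,\eta)=w$, and $(X(v,\eta),\eta-rw)$ is the required pair. □

The next corollary describes the failure that occurs when a saddle point is present without the hidden convexity.

**Corollary 3.1.2** (modes of failure)**.** *Let $\bar x$ be the only minimizer of $l_\rho(\cdot,\bar y)$ on $\mathcal X$, and suppose strict variational sufficiency fails at level $\rho>0$. Then there are arbitrarily small $(v,w)$ for which the classical method with $r=t=2\rho$ has a two-cycle arbitrarily near $(\bar x,\bar y)$, and for which one of the following holds.*

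(a) *The problem $(P_{v,w})$ has two minimizers in $\mathcal X$.*

(b) *With any fixed penalty $r<\rho$, no starting point and no sequence of stepsizes yields bounded multipliers and residuals tending to $0$.*

*If $f_0,F$ are $\mathcal C^2$ and $\nabla^2_{xx}L(\bar x,\bar y)$ is nonsingular, (b) holds.*

**Proof.** By Theorem 2.1, there are $(v,\zeta)$ arbitrarily near $(0,\bar y)$ for which $M_\rho(v,\zeta)$ has two elements $(x_i,u_i)$, both near $(\bar x,0)$. Put $w=\frac12(u_1+u_2)$. The cycle comes from (2.2) and (2.3).

If $u_1=u_2$, both $x_i$ solve $(P_{v,w})$ on $\mathcal X$. They also satisfy $\nabla_xL(x_i,\zeta-\rho w)=v$, which is impossible near $(\bar x,\bar y)$ when the Hessian is nonsingular.

Let $u_1\ne u_2$, and put $p(u)=\min_{x\in\mathcal X}\{\varphi_\rho(x,u)-v\c\cdot x\}$. Both $u_i$ minimize $p(u)-\zeta\cdot u$, so $p(w)\ge\frac12(p(u_1)+p(u_2))$. If (b) failed, passing to a cluster point in (2.1) would give $(x,w)\in M_r(v,\eta)$ for some $x$ and $\eta$. By (2.2), $w$ would then be the only minimizer of a linear perturbation of $p$. That contradicts the preceding inequality. □

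## 4 Stepsizes supported by a saddle point alone

We now consider $(P)$ without perturbations. Let $\mu$ be the minimum of $\varphi(\cdot,0)$ on $\mathcal X$. Call $z$ a *saddle multiplier at level $\rho\ge0$* if

$$
\varphi_\rho(x,u)-z\cdot u\ge\mu\qquad\text{for all }x\in\mathcal X\text{ and }u\in\mathbb R^m. \tag{4.1}
$$

This says that $z$ and any minimizer form a saddle point of the augmented Lagrangian on $\mathcal X\times\mathbb R^m$ [14].

In the next theorem and its corollary, the parameters $r_k$ and $t_k$ may vary. The pair $(x^{k+1},u^{k+1})$ need only attain the minimum in (1.2) to within $e_k\ge0$, where $\sum_ke_k<\infty$.

**Theorem 4.1** (convergence with short steps)**.**

(a) *If $r_k\le r$, $\{y^k\}$ is bounded and $u^k\to0$, then every cluster point of $\{y^k\}$ is a saddle multiplier at level $r$.*

(b) *Suppose there is a saddle multiplier at level $\bar r$, and $r_k\to r$ and $t_k\to t$ with $0<t<r-\bar r$. Then, from any $y^0$, the multipliers converge to a saddle multiplier, $\sum_k|u^k|^2<\infty$, and $\varphi(x^k,u^k)\to\mu$. Every cluster point of $\{x^k\}$ solves $(P)$ on $\mathcal X$.*

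**Proof.** If $u^k\to0$, compactness and lower semicontinuity give $\liminf\varphi(x^k,u^k)\ge\mu$. For $x\in\mathcal X$ and any $u$,

$$
\varphi_r(x,u)-y^k\cdot u\ \ge\ \varphi(x^{k+1},u^{k+1})-y^k\cdot u^{k+1}-e_k.
$$

Taking limits along a subsequence proves (a).

For (b), comparison with a solution of $(P)$ in the subproblem gives

$$
\varphi_{r_k}(x^{k+1},u^{k+1})-y^k\cdot u^{k+1}\le\mu+e_k. \tag{4.2}
$$

Let $z$ be a saddle multiplier at any level $\rho$. Subtracting (4.1) from (4.2) yields $(y^k-z)\cdot u^{k+1}\ge\frac12(r_k-\rho)|u^{k+1}|^2-e_k$. Hence

$$
|y^{k+1}-z|^2\le|y^k-z|^2-t_k(r_k-\rho-t_k)|u^{k+1}|^2+2t_ke_k. \tag{4.3}
$$

With $\rho=\bar r$, this gives $\sum_k|u^k|^2<\infty$.

The rest of the argument uses only this summability, bounded parameters, and the existence of a saddle multiplier. Inequality (4.3) now shows that $|y^k-z|$ converges for *every* saddle multiplier $z$, whatever its level. Thus $\{y^k\}$ is bounded. By (a), its cluster points are saddle multipliers, so it converges.

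Finally, (4.2) gives $\limsup\varphi(x^k,u^k)\le\mu$, and lower semicontinuity completes the proof. □

The level $\bar r$ need not be known, which matters because [17] leaves the detection of the threshold open. Raising the penalty in proportion to the infeasibility goes back to modified subgradient methods for sharp Lagrangians [7].

**Corollary 4.1.1** (no knowledge of the level)**.** *Take any $r_0>0$ and set*

$$
t_k=r_k/2,\qquad r_{k+1}=r_k+|y^{k+1}-y^k|^2,
$$

*with errors satisfying $\sum_kr_ke_k<\infty$. The sequence $(r_k,y^k)$ is bounded if and only if a saddle multiplier exists. In that case all the conclusions of Theorem 4.1(b) hold.*

**Proof.** If $\{r_k\}$ is bounded, the update rule gives $\sum_k|u^k|^2<\infty$. Necessity therefore follows from Theorem 4.1(a).

Conversely, suppose there is a saddle multiplier at level $\bar r$. If $r_k$ ever reaches $4\bar r$, then from that point on $t_k(r_k-\bar r-t_k)\ge t_k^2/2$. By (4.3), $\sum_k|y^{k+1}-y^k|^2<\infty$. So $\{r_k\}$ is bounded in any case, and the last part of the preceding proof applies. □

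We next show that the bound $r-\bar r$ cannot be raised. The construction works like a ratchet. An occasional large residual pushes the multiplier slightly outward, and many small residuals reset it while losing almost none of that gain.

**Theorem 4.2** (sharpness for polynomial problems)**.** *Let $0\le\bar r<r$ and $t>r-\bar r$. There is a polynomial problem with two variables and two equality constraints for which the following holds on every sufficiently small square $\mathcal X$ centered at $0$.*

*The point $0$ is the only solution, and $\bar y=0$ is a saddle multiplier at level $\bar r$. Yet there is an open set of starting multipliers, with $\bar y$ in its closure, from which every run (1.2) has $\inf_k|u^k|>0$.*

**Proof.** Put $\theta=t/(r-\bar r)>1$, $A=10\theta$ and $\epsilon=\min\{1,\theta-1\}/500$. Choose an integer $N>2(1+A)^2/(\theta(\theta-1))$; in particular $N\ge3$. Take

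$$
g=\delta_{\{0\}},\qquad F(x)=\big(x_2^{2N+2}-x_1^6,\ \ x_1^4-x_2^{2N}\big),\qquad f_0=-\tfrac{\bar r}2|F|^2,
$$

and $\mathcal X=[-\sqrt h,\sqrt h]^2$ with $h<1$. The only feasible point in $\mathcal X$ is $0$, and (4.1) holds with $z=0$ and $\rho=\bar r$.

Divide the multipliers by $r-\bar r$, and write $\alpha=x_1^2$ and $\beta=x_2^2$. A step then maximizes

$$
J=y\cdot u-\tfrac12|u|^2,\qquad\text{where } u=(\alpha^3-\beta^{N+1},\ \beta^N-\alpha^2),
$$

over $\alpha,\beta\in[0,h]$, and sets $y^+=y-\theta u$. At a maximizer $J\ge0$, and

$$
|y^+|^2-|y|^2=-2\theta J+\theta(\theta-1)|u|^2. \tag{4.4}
$$

For $y_1>0$ put $q=\min\{y_1,h\}$ and

$$
\omega(y_1)=\max_{0\le\alpha\le h}\big(y_1\alpha-\tfrac12\alpha^2\big)=qy_1-\tfrac12q^2.
$$

The starting set will be

$$
\Omega=\{y\mid y_1>0,\ \ 0<y_2<\omega(y_1)+Aq^2\}.
$$

Below, $y\in\Omega$, the constants in $O(\cdot)$ depend only on $\theta$, and $h$ is sufficiently small. Note that $y_2/y_1=O(q)$.

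*Step 1: the size of a maximizer.* We first show $\alpha=O(q)$. This is clear if $y_1\ge h$, so let $y_1=q$.

- If $\alpha^2>2\beta^N$, then $0\le J\le q\alpha^3-\alpha^4/8$, so $\alpha\le8q$.
- If $\alpha^2\le2\beta^N$, then $\alpha^3\le\frac12\beta^{N+1}$ and $0\le J\le\beta^N(y_2-\frac12y_1\beta)$. So $\beta$ and $\alpha$ are both $O(q)$.

If $\beta>0$, then $\partial J/\partial\beta\ge0$, which means

$$
(N+1)\,\beta\,(y_1-u_1)\le N(y_2-u_2), \tag{4.5}
$$

with equality when $\beta<h$. Since $y_1-u_1\ge y_1/2$, we obtain in all cases

$$
\beta\le2(y_2+\alpha^2)/y_1=O(q),\qquad \beta^N=O(q)\,(y_2+\alpha^2). \tag{4.6}
$$

If $\alpha>0$, comparing $(\alpha,\beta)$ with $(0,\beta)$ gives

$$
y_2\le y_1\alpha-\tfrac12\alpha^2+O(q^3). \tag{4.7}
$$

In particular, $\alpha\le3q$.

*Step 2: $\Omega$ is invariant.* We have $y_1^+=y_1+O(q^3)>0$, and $y_2^+>0$ by (4.6).

If $\alpha=0$, then $y_1$ does not decrease and $y_2$ does not increase. The upper bound defining $\Omega$ is nondecreasing in $y_1$, so it is preserved.

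If $\alpha>0$, then (4.7) gives $y_2^+\le\omega(y_1)+9\theta q^2+O(q^3)$. The upper bound changes by only $O(q^4)$, and $A>9\theta$. So again $y^+\in\Omega$.

*Step 3: outward motion near the origin.* Let $y_1\le h^2$, so that $q=y_1$ and $\alpha,\beta<h$. Write $y_2=\lambda q^2$ and $\alpha=aq$. Then

$$
J=q^4\Big[a^2\big(\tfrac12-\lambda-\tfrac12(a-1)^2\big)+O(q)\Big]. \tag{4.8}
$$

Put $\lambda^+=y_2^+/(y_1^+)^2$. If $\lambda\le\frac12-\epsilon$, comparison with $(\alpha,\beta)=(q,0)$ forces $a^2\ge1-O(q)$, so $\lambda^+\ge\frac12$. Otherwise $\lambda^+\ge\lambda-O(q)$. In both cases $\lambda^+\ge\frac12-2\epsilon$.

We claim that

$$
V(y)=y_1^2+(1-1/N)\,y_2^2
$$

does not decrease in a step from a point with $y_1\le h^2$ and $\lambda\ge\frac12-2\epsilon$.

Suppose $\alpha=0$ and $\beta>0$. Equality in (4.5), together with (4.6), gives $\beta y_1=\frac N{N+1}y_2(1+O(q))$. Since $\frac N{N+1}>1-\frac1N$,

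$$
V(y^+)-V(y)\ge2\theta\beta^N\big[\beta y_1-(1-1/N)y_2\big]\ge0.
$$

Suppose $\alpha>0$. By (4.7), $(a-1)^2\le5\epsilon\le1/100$. Hence $|u|^2\ge0.6\,q^4$, and (4.8) gives $J\le3\epsilon q^4$. Also $0<y_2^+\le(1+A)q^2$. By (4.4) and the choices of $\epsilon$ and $N$,

$$
V(y^+)-V(y)\ge q^4\Big[0.6\,\theta(\theta-1)-6\theta\epsilon-\frac{(1+A)^2}N\Big]>0.
$$

If $\alpha=\beta=0$, nothing moves. The claim is proved.

*Step 4: conclusion.* Every step has $y_1^+\ge y_1/2$. A visit to the part of $\Omega$ where $y_1\le h^2$ therefore begins at $y^0$ or at a point with $y_1\ge h^2/2$. During the visit $y_1^2\le V\le2y_1^2$, and $V$ is nondecreasing after the first step. Hence $\inf_ky_1^k>0$.

The function $E(y)=\max J$ is convex, and $E(0)=0$. It is positive elsewhere. To see this, take $\alpha=0$ and a small $\beta>0$ if $y_2>0$, or if $y_2=0>y_1$. In the remaining cases take $\beta=0$ and a small $\alpha>0$.

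By convexity there is $\kappa>0$ with $E(y^k)\ge\kappa|y^k|$ for all $k$. Since $E(y^k)\le|y^k|\,|u^{k+1}|$, every residual has norm at least $\kappa$. □

## 5 Examples and conclusions

The first example shows that ordinary second-order sufficiency does not give stable convergence, even for a quadratic program with linearly independent constraint gradients.

**Example 5.1** (cycling near a regular quadratic program)**.** *Consider minimizing $\frac12|x|^2+2x_1x_2$ over $x\in\mathbb R^2_+$. The ordinary second-order sufficient condition holds at $(\bar x,\bar y)=(0,0)$, so the theory of [6] applies. Nevertheless, for every $r>6$, the classical method cycles on arbitrarily small perturbations, with a unique minimizer in each subproblem.*

**Detail.** Take $F(x)=x$, $g=\delta_{\mathbb R^2_+}$ and $\rho=r/2>3$. The function

$$
l_\rho(x,0)=f_0(x)+\tfrac\rho2\operatorname{dist}^2(x,\mathbb R^2_+)
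$$

is positively homogeneous of degree two and positive away from $0$. For small $d>0$, tilt it by $v=(\rho-3)(d,d)$. The critical points are $v/3$, where the Hessian is indefinite, and the two points $((\rho-1)d,-d)$ and $(-d,(\rho-1)d)$.

The last two form $M_\rho(v,0)$ together with $u_1=(0,d)$ and $u_2=(d,0)$. By (2.2) and (2.3), the method cycles on $(P_{v,w})$ for $w=(d/2,d/2)$. Its residuals alternate between $\pm(d/2,-d/2)$. □

**Example 5.2** (uniformity cannot be dropped)**.** *Let $f_0=0$, $g=\delta_{\{0\}}$ and $F(x)=-(x,\ x|x|^{1/2})$ for $x\in\mathbb R$. If $t<r$, every run converges on every perturbed problem that is feasible in $\mathcal X$. Yet variational sufficiency fails at $(\bar x,\bar y)=(0,0)$ at every level.*

**Detail.** Such a problem has a single feasible point, and $(-v,0)$ is a saddle multiplier for it at level $0$. So Theorem 4.1(b) applies.

On the other hand, $(0,\epsilon)$ is a multiplier for $\bar x$ in $(P)$ for every $\epsilon>0$. Condition (1.3) would require $\frac\rho2(x^2+x^3)\ge\epsilon x^{3/2}$ for all small $x>0$, which is false. □

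The problem in Theorem 4.2 depends on the stepsize ratio. With $\mathcal C^\infty$ data, one problem defeats the classical stepsize at all penalties above the saddle level.

**Example 5.3** (failure for every large penalty)**.** *There is a $\mathcal C^\infty$ problem with one variable and one equality constraint that has the saddle multiplier $0$ at level $1$. For every $r>1$, the classical method has two-cycles arbitrarily near that multiplier, whereas every run with $t<r-1$ converges.*

**Detail.** Let $S=\{0\}\cup\{\pm1/i!\mid i\ge1\}$. Define an odd function $\sigma$, increasing on $\mathcal X=[-1,1]$, with $\sigma(1/i)=1/i!$. On each half of $[1/(i+1),1/i]$, let $\sigma'$ be the same rescaled copy of a fixed smooth bump, positive inside and flat at the ends.

The factorial decay makes both $\sigma$ and $\operatorname{dist}(\sigma(\cdot),S)$ of class $\mathcal C^\infty$. Take

$$
g=\delta_{\{0\}},\qquad F=-\sigma,\qquad f_0=\operatorname{dist}(\sigma(\cdot),S)-\tfrac12\sigma^2.
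$$

The subproblem minimizes $\operatorname{dist}(u,S)-yu+\frac12(r-1)u^2$ over $|u|\le1$.

A minimizer has $|u|\le2|y|/(r-1)$. There the smooth part has slope at most $3|y|$ in absolute value, so for small $y$ the minimizer lies in $S$.

Let $s=1/i!$ and $y=rs/2$, with $i$ large. The choice $u=s$ gives the value $-s^2/2$. Smaller elements of $S$ give at least $-rs^2/(2i+2)$, and larger ones give a nonnegative value. Hence $u=s$ and $y^+=-y$, and symmetry completes the cycle. Convergence for $t<r-1$ follows from Theorem 4.1(b). □

**Conclusions.** The two stepsize bounds that arise from the proximal derivation in [17] answer different questions. The bound $t\le2(r-\bar r)$, with $\bar r$ a level of strict variational sufficiency, describes stable convergence exactly on each problem. The bound $t<r-\bar r$, with $\bar r$ a saddle level, is the best that holds across all problems having a saddle point.

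Some limits should be kept in mind.

- Theorem 3.1 characterizes the strict condition. Plain variational sufficiency is thereby necessary for stable convergence, but it allows multiple solutions and so need not give convergent primal iterates.
- Theorem 4.1 requires approximately global minimization on $\mathcal X$. Under strict variational sufficiency this is no extra demand locally, since (2.4) identifies nearby stationary points with minimizers. With only a saddle point it can be a real one.
- The endpoint $t=r-\bar r$ is covered by neither Theorem 4.1 nor Theorem 4.2.
- We do not know whether plain convergence for the single stepsize $t$ can replace the interval $(0,t]$ in Corollary 3.1.1.

## References

[1] Ball, J. M., "Strict convexity, strong ellipticity, and regularity in the calculus of variations," *Math. Proc. Cambridge Philos. Soc.* **87** (1980), 501–513.

[2] Benko, M., Rockafellar, R. T., "Variational sufficiency and solution stability in optimization," arXiv:2602.18796 (2026).

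[3] Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[4] Coppel, W. A., "The solution of equations by iteration," *Proc. Cambridge Philos. Soc.* **51** (1955), 41–43.

[5] Dolgopolik, M. V., "Convergence analysis of primal-dual augmented Lagrangian methods and duality theory," arXiv:2409.13974 (2024).

[6] Fernández, D., Solodov, M. V., "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM J. Optimization* **22** (2012), 384–407.

[7] Gasimov, R. N., "Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming," *J. Global Optimization* **24** (2002), 187–203.

[8] Gfrerer, H., Outrata, J. V., "Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles," arXiv:2602.05684 (2026).

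[9] Goujaud, B., Taylor, A., Dieuleveut, A., "Optimal first-order methods for convex functions with a quadratic upper bound," arXiv:2205.15033 (2022).

[10] Hang, N. T. V., Sarabi, E., "Convergence of augmented Lagrangian methods for composite optimization problems," arXiv:2307.15627 (2023).

[11] Hestenes, M. R., "Multiplier and gradient methods," *J. Optimization Theory Appl.* **4** (1969), 303–320.

[12] Poliquin, R. A., Rockafellar, R. T., "Tilt stability of a local minimum," *SIAM J. Optimization* **8** (1998), 287–299.

[13] Powell, M. J. D., "A method for nonlinear constraints in minimization problems," in *Optimization* (R. Fletcher, ed.), Academic Press, 1969, 283–298.

[14] Rockafellar, R. T., "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM J. Control* **12** (1974), 268–285.

[15] Rockafellar, R. T., "Variational convexity and the local monotonicity of subgradient mappings," *Vietnam J. Math.* **47** (2019), 547–561.

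[16] Rockafellar, R. T., "Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality," *Math. Programming* **198** (2023), 159–194.

[17] Rockafellar, R. T., "Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming," *Math. Programming* **199** (2023), 375–420.

[18] Rockafellar, R. T., Wets, R. J-B, *Variational Analysis*, Springer-Verlag, 1998.

[19] Wang, S., Ding, C., Zhang, Y., Zhao, X., "Strong variational sufficiency for nonlinear semidefinite programming and its implications," *SIAM J. Optimization* **33** (2023), 2988–3011.
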